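# Adaptive Economic Model Predictive Control of Identifiable Systems: For Generic Costs, Only Saturation or Recurrence Prevents Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when certainty-equivalent adaptive economic model predictive control (MPC) learns the parameters of a nonlinear system without being excited on purpose. The system is linear in its parameters and identifiable by open-loop experiments, and both the system and the MPC problem are subanalytic. The results hold for almost every polynomial of sufficiently high degree, however small, that is added to the stage cost. We prove that closed-loop inputs then behave like a generic open-loop experiment, provided that the constraints leave the applied input free and that neither the closed loop nor its plan returns to a recent operating point. No noise is needed. If the MPC solution set is compact, the standard least-mean squares bound on the prediction error becomes a bound on the parameter error, weighted by the distance from saturation and recurrence. For unsaturated input-constrained MPC with unique optimal inputs, finite-energy disturbances and finite parameter drift, a wrong estimate can persist only on cycles whose period has an explicit bound. Examples show that none of the three exceptions (special costs, saturation, recurrence) can be removed.

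## I. Introduction

Economic model predictive control (MPC) selects inputs by minimizing a predicted operating cost, so an error in the model becomes an economic loss. Degner et al. [1] address this by combining economic MPC with least-mean squares (LMS) adaptation and a robust tube. Their analysis needs no excitation, which limits it in two ways. The estimator bound concerns the prediction error rather than the parameter error. The performance bound refers to a steady state of the estimated model rather than of the plant. A wrong model that predicts the visited states correctly satisfies both bounds and may operate the plant poorly forever.

The usual remedy is deliberate excitation. However, an economic controller often moves the plant anyway: the reactor in [1] is best operated in large quasi-periodic oscillations. Does such motion identify the plant? In general it does not, and Section V gives a quasi-periodic closed loop that never learns. We show that, in the absence of saturation and recurrence, such failures require an exceptional cost.

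### Related Work

*Adaptive MPC* schemes with LMS adaptation give stability or performance bounds without parameter convergence [1]–[3]. Informative data are obtained through excitation constraints or objectives [4], [5], through active exploration [6], or by assuming that the closed loop is persistently exciting [7].

*Closed-loop identifiability* can fail under certainty equivalence, and the limiting controller can be suboptimal [8]–[10]. For linear systems, sufficiently rich references restore identifiability [11], as does suitable nonlinear or time-varying feedback in the presence of noise [12]. Recent positive results for greedy learning use random contexts [13] or an identifiability condition on the problem instance [14]. For nonlinear control, [15] obtains polylogarithmic regret under Gaussian noise by assuming that the optimal policy is persistently exciting.

*Generic identifiability* results are the closest in method. Delay embedding theorems reconstruct a state from a generic measurement function, with special conditions on short periodic orbits [16], [17]. Sontag [18] shows that $2r+1$ generic experiments identify $r$ parameters; see [19] for noisy models. We borrow from these works the idea of comparing the number of measurements with the number of unknowns. The use of definable sets to study generic optimization problems follows tame optimization [20]. In our problem the measurements are fixed and an optimizer chooses the experiment. Only its cost is generic, and the same cost appears at every stage of every plan.

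### Contribution

We consider subanalytic systems that are identifiable in open loop, and generic polynomial perturbations of the stage cost.

- Closed-loop inputs satisfy no prescribed relation, up to a number of exceptions equal to the number of unknowns, at steps that are neither saturated nor recurrent (Theorem 1). This covers general constraints and arbitrary local minimizers.
- For unsaturated input-constrained MPC whose input affects the state, the initial transient identifies a constant parameter. A least-squares estimate is exact after an explicit number of steps if there are no disturbances (Theorem 2).
- If the MPC solution set is compact, the LMS parameter error contracts at a rate determined by the distance from saturation and recurrence, up to disturbances and drift (Theorem 3). A Lipschitz performance certificate then transfers to the true parameters (Corollary 2).
- For unsaturated input-constrained MPC with unique optimal inputs, finite-energy disturbances and finite drift, wrong limit estimates occur only on short cycles (Corollary 3). Uniqueness is not needed, and the cycles disappear, under zero-mean random disturbances with enough distinct values, even scalar ones (Corollary 4).

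To our knowledge, these are the first results that derive closed-loop excitation for nonlinear MPC from genericity of its cost, without noise or probing.

*Outline.* Sections II and III describe the system and the controller. Section IV states and discusses the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

### Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $[x]_i$ is the $i$-th entry of $x$. A state-input pair is $z=(x,u)$. The positive constants $c,C$ may change from line to line. They may depend on the cost, but not on time or on the disturbance and drift sequences.

## II. Problem Setup and Preliminaries

### A. Problem Setup

As in [1], the plant is

$$x_{k+1}=f(z_k,\theta_k)+w_k,\qquad f(z,\theta)=f_0(z)+G(z)\theta,\qquad w_k=E(z_k)d_k, \tag{1}$$

with measured state $x_k\in\mathbb R^{n_x}$, input $u_k\in\mathbb R^{n_u}$, unknown parameters $\theta_k\in\Theta\subset\mathbb R^{n_\theta}$, disturbances $d_k\in\mathbb D$, and constraints $z_k\in\mathbb Z$. We write $G_k=G(z_k)$ and $\Delta\theta_k=\theta_{k+1}-\theta_k$.

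### B. Least-Mean Squares Parameter Estimation

The projected LMS estimator is

$$\hat\theta_{k+1}=\Pi_\Theta\big(\hat\theta_k+\mu G_k^\top(x_{k+1}-f(z_k,\hat\theta_k))\big), \tag{2}$$

where $\Pi_\Theta$ is the Euclidean projection, $\mu>0$, and $\mu\|G\|^2\le1$ on $\mathbb Z$. Let $e_k=\theta_k-\hat\theta_k$ be the parameter error and $\tilde x_k=G_ke_k$ the prediction error. If $\Theta$ is compact and convex with diameter $c_\theta$, then [1, Prop. 1] gives

$$\sum_{k<T}\|\tilde x_k\|^2\le\frac{\|e_0\|^2}{\mu}+\sum_{k<T}\Big(\|w_k\|^2+\frac{2c_\theta}{\mu}\|\Delta\theta_k\|\Big),\qquad \|\hat\theta_{k+1}-\hat\theta_k\|\le\sqrt\mu\,\|\tilde x_k+w_k\|. \tag{3}$$

### C. Regularity Conditions

We call a set or function *definable* if it is globally subanalytic. This class contains all semialgebraic objects and all analytic functions restricted to compact boxes. It covers polytopes, ellipsoids, and Arrhenius terms on compact ranges of positive temperatures. We use the following standard facts [21].

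- **(D1)** A set described by a first-order formula in definable sets is definable. A definable family of nonempty sets has a definable selection.
- **(D2)** A definable map on an open set is $C^1$ on a dense open subset.
- **(D3)** The dimension of a definable set is the largest dimension of a $C^1$ submanifold in it. A definable subset of $\mathbb R^n$ has interior if its dimension is $n$, and has a closure of measure zero otherwise. If the nonempty fibers of a projection have dimension (at most) $r$, the set has dimension (at most) $r$ plus that of its image.
- **(D4)** Let $\varphi,\rho\ge0$ be continuous and definable on a compact definable set. If $\varphi=0$ implies $\rho=0$, then $\rho^\gamma\le C\varphi$ for some $\gamma,C>0$ (Łojasiewicz inequality).

**Assumption 1 (Regularity).** The sets $\mathbb Z,\Theta,\mathbb D$ are compact and definable, $\Theta$ is convex, and $0\in\mathbb D$. The functions $f_0,G,E$ and the economic cost $\ell_0$ are continuous and definable.

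**Assumption 2 (Open-loop identifiability).** There is an integer $L\ge1$ with the following property. Fix any initial state, constant $\theta\in\Theta$, disturbance sequence in $\mathbb D$, and $v\ne0$. Then the input sequences of length $L$ for which (1) yields $z_j\in\mathbb Z$ and $G(z_j)v=0$ for all $j<L$ form a set with empty interior.

In words, a randomly drawn experiment of length $L$ detects any given parameter error. The assumption does not involve the controller. It holds with $L=n_x+1$ for linear plants with unknown $(A,B)$ if every pair in $\Theta$ is controllable. It holds with $L=1$ if the columns of $G$ are linearly independent polynomials in $u$.

## III. MPC Formulation

### A. MPC Design

The controller knows $\xi_k=(x_k,\hat\theta_k,\sigma_k)$, where $\sigma_k\in\mathbb R^{n_\sigma}$ is an optional memory. It chooses a *plan* $p=(z^0,\dots,z^N)$ of state-input pairs by solving

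$$\min_{p\in\mathbb F(\xi_k)}J_a(p,\xi_k),\qquad J_a(p,\xi)=\sum_{j=0}^N\omega_j\,(\ell_0+a)(z^j)+\Psi(p,\xi), \tag{4}$$

with weights $\omega_j>0$ and a polynomial $a$ in $z$. Every feasible plan starts with a pair $z^0=(x_k,u^0)\in\mathbb Z$. The controller applies $u_k=u^0$ from its chosen plan $p_k$ and sets $\sigma_{k+1}=S(\xi_k,p_k,\hat\theta_{k+1})$.

Throughout, $\mathbb F,\Psi,S$ are definable and independent of $a$, and (4) is recursively feasible. Plans are global minimizers unless stated otherwise.

The scheme of [1] has this form if its data are definable. The pairs $z^0,\dots,z^{N-1}$ are the certainty-equivalent prediction, and $z^N$ is the artificial setpoint with weight $\beta$. The tube variables are minimized out into $\mathbb F$ and $\Psi$, with ties broken definably. The memory is the bound on the setpoint cost. The terminal cost and the constraints are those designed for $\ell_0$, so $a$ does not affect robust constraint satisfaction.

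One special case allows more explicit statements. We call the MPC **input-constrained** if:

- $\mathbb Z=\mathbb X\times\mathbb U$, the set $\mathbb X$ is invariant under (1) for all admissible $u,\theta,d$, and $n_\sigma=0$;
- the feasible plans are generated by arbitrary $u^0,\dots,u^N\in\mathbb U$ through $x^{j+1}=f(z^j,\hat\theta)$, except that for $N\ge1$ the last pair may be an artificial setpoint $(h(u^N,\hat\theta),u^N)$;
- $f_0,G,h,\ell_0,\Psi$ are $C^1$.

Such an MPC is **unsaturated** if every optimal first input lies in $\operatorname{int}\mathbb U$. A sufficiently large penalty near $\partial\mathbb U$ ensures this.

Each result below involves a window length $M$. Fix any degree $\nu\ge2M(N+1)$, and let $\mathcal P$ be the space of polynomials in $z$ of degree at most $\nu$. A statement holds for **generic** $a$ if it holds outside a definable subset of $\mathcal P$ with empty interior. By (D3), it then holds on an open dense set of full measure. The polynomial is chosen once and can be arbitrarily small.

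### B. Fresh Steps

A vector $\delta p=(\delta z^0,\dots,\delta z^N)$ is a *variation* of a feasible plan $p$ if there are a number $\kappa$ and feasible plans $p(t)$ such that, as $t\to0$ from both sides,

$$p(t)=p+t\,\delta p+o(t),\qquad J_0(p(t),\xi)\le J_0(p,\xi)+\kappa t+o(t). \tag{5}$$

This is a first-order condition and hence definable.

**Definition 1 (Fresh steps).** A set $F$ of time steps is *fresh* if the applied pairs $z_k$, $k\in F$, are distinct and one of the following holds.

- **(F1)** The MPC is input-constrained and $u_k\in\operatorname{int}\mathbb U$ for all $k\in F$.
- **(F2)** For each $k\in F$, the plan $p_k$ has a variation with any prescribed $\delta u^0$. Moreover, none of its later pairs $z^1,\dots,z^N$ equals $z_l$ for some $l\in F$ with $l\le k$.

A trajectory *has $q$ fresh blocks* if it contains $q$ disjoint intervals of $L$ consecutive steps whose union is fresh.

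Freshness can fail through *saturation*, where the first input cannot be varied freely. It can also fail through *recurrence*, where a pair is applied again or, in (F2), is planned again. Constraints may be active later in the plan. If the problem is smooth and the active constraints have linearly independent gradients with respect to the variables other than $u^0$, the implicit function theorem supplies the variations in (F2).

## IV. Theoretical Analysis

### A. Closed-Loop Runs as Generic Experiments

A *family of scenarios* is a definable set $\mathbb H$ with definable maps that assign to each $\eta\in\mathbb H$ an initial condition $\xi_0$ and values $\theta_k,d_k$ for $k<M$. The estimate $\hat\theta_k$ may be any definable function of $\eta$ and the data up to time $k$. Examples are a constant estimate and the LMS estimate (2).

A *run* is a closed-loop trajectory of $M$ steps, for some scenario, in which each plan is a local minimizer of (4). The MPC law may be discontinuous or set-valued.

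**Theorem 1 (Generic self-excitation).** Let Assumption 1 hold, and consider a family of scenarios with $\dim\mathbb H\le s$.

(i) Let $\mathcal S_\eta\subset\mathbb R^{Mn_u}$, $\eta\in\mathbb H$, be a definable family of sets of dimension less than $Mn_u-s$. For generic $a$, no run whose $M$ steps form a fresh set satisfies $(u_0,\dots,u_{M-1})\in\mathcal S_\eta$.

(ii) Let Assumption 2 hold, let the parameter be constant in each scenario, and let $v(\eta)\ne0$ be definable. For generic $a$, no run with $s+1$ fresh blocks satisfies $G_kv(\eta)=0$ for all $k<M$.

*Proof.* See the Appendix.

In both parts, one polynomial works for all scenarios of the family. Part (ii) permits saturation and recurrence between the blocks.

For a single scenario ($s=0$), part (i) says that any given definable property of almost every input sequence also holds for fresh closed-loop inputs. For example, their block Hankel matrix has full row rank once it has at least as many columns as rows. Applying part (ii) with $\eta=v$ on the unit sphere gives the following.

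**Corollary 1 (Full rank in finite time).** Let Assumptions 1 and 2 hold. Fix $\xi_0$, a constant $\theta$, the disturbances, and a definable estimator. For generic $a$, every run with $n_\theta$ fresh blocks satisfies $\sum_{k<M}G_k^\top G_k\succ0$.

If $L=1$ and $G$ has rank one, no experiment of any kind achieves full rank with fewer samples.

### B. Learning from the Transient

The next result needs no hypothesis on recurrence. It also applies when the closed loop converges to a steady state.

**Theorem 2 (Finite-time identification).** Let Assumptions 1 and 2 hold, let the MPC be input-constrained, and set $M=Ln_\theta$. Fix $x_0$, $\hat\theta_0$ and a constant $\theta$. Suppose that, for every $x\in\mathbb X$, the map $u\mapsto f(x,u,\theta)$ is not constant on any nonempty open subset of $\mathbb U$. Use the LMS estimate for $k<M$, and for $k\ge M$ use

$$\hat\theta_k\in\arg\min_{\vartheta\in\Theta}\sum_{j<k}\|x_{j+1}-f(z_j,\vartheta)\|^2 .$$

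For generic $a$, if the MPC is unsaturated, there is a constant $C$ such that

$$\|e_k\|\le C\Big(\sum_{j<k}\|w_j\|^2\Big)^{1/2}$$

for all $k\ge M$ and all disturbance sequences. In particular, without disturbances the MPC uses the true parameters from time $Ln_\theta$ on.

*Proof.* See the Appendix.

### C. Parameter Error and Transient Performance

We now use the LMS estimator at all times and allow parameter drift. Let

$$q=n_x+2n_\theta+n_\sigma,\qquad M\ge Lq .$$

A *nominal run* is a sequence $(\xi_j,p_j)_{j<M}$ of optimal MPC steps with a constant estimate $\hat\theta$ and $x_{j+1}=f(z_j,\hat\theta)$. Let $\mathcal D$ be the set of nominal runs that do not have $q$ fresh blocks. For the actual closed loop, define

$$\rho_k=\min\Big\{1,\ \operatorname{dist}\big((\xi_j,p_j)_{j=k}^{k+M-1},\ \mathcal D\big)\Big\},$$

with $\rho_k=1$ if $\mathcal D$ is empty. This measures how far the current window is from saturation and recurrence. For input-constrained MPC, every run in $\mathcal D$ repeats a pair or has an input on $\partial\mathbb U$. Hence

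$$\rho_k\ge\min\Big\{1,\ \tfrac12\min_{k\le i<j<k+M}\|z_i-z_j\|,\ \min_{k\le j<k+M}\operatorname{dist}(u_j,\partial\mathbb U)\Big\}. \tag{6}$$

**Assumption 3 (Compact solution set).** The set of pairs $(\xi,p)$ for which $p$ minimizes (4) is compact, and $S$ is continuous.

Input-constrained MPC satisfies this for every $a$. With general constraints it is an additional hypothesis.

**Theorem 3 (Parameter error bound).** Let Assumptions 1 and 2 hold. For generic $a$, if Assumption 3 holds, there are $\alpha,c,C>0$ such that every closed-loop trajectory of (1), (2), (4) satisfies, for all $T$ and $k$,

$$\sum_{j<T}\rho_j^\alpha\|e_j\|^2\le C\Big(\|e_0\|^2+\sum_{j<T+M}\big(\|w_j\|^2+\|\Delta\theta_j\|\big)\Big), \tag{7}$$

$$\|e_{k+M}\|\le(1-c\rho_k^\alpha)\|e_k\|+C\sum_{j=k}^{k+M-1}\big(\|w_j\|+\|\Delta\theta_j\|\big). \tag{8}$$

Neither the exceptional set nor the constants depend on the initial condition, the true parameters, or the disturbances.

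*Proof.* See the Appendix.

Inequality (7) has the same form as the LMS bound (3), with the weighted parameter error in place of the prediction error. By (8), the estimate converges exponentially, up to disturbances and drift, whenever $\rho_k$ stays away from zero.

**Corollary 2 (Performance relative to the true parameters).** In the setting of Theorem 3, suppose there are Lipschitz functions $V$ and $\lambda$ such that every optimal first pair $z=(x,u)$ for the estimate $\hat\theta$ satisfies

$$\ell_0(z)+V(f(z,\hat\theta),\hat\theta)-V(x,\hat\theta)\le\lambda(\hat\theta). \tag{9}$$

Then, for all $T$ and all $\delta\in(0,1]$,

$$\sum_{k<T}\big[\ell_0(z_k)-\lambda(\theta_k)\big]\le\frac{C}{\delta^{\alpha}}\Big(1+\sum_{k<T}\big(\|w_k\|+\|\Delta\theta_k\|\big)\Big)+C\,\#\{k<T:\rho_k<\delta\}. \tag{10}$$

*Proof.* See the Appendix.

Condition (9) is the usual certificate that the MPC with an exact model has average cost at most $\lambda(\theta)$. Consider, for example, input-constrained MPC with unit stage weights, an artificial setpoint, and a terminal cost as in [1, Assumption 5]. The shifted candidate plan gives (9) with $V$ equal to the optimal value. The function $\lambda(\theta)$ is then the best steady-state cost plus $O(1/\beta+\max_{\mathbb Z}|a|)$.

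### D. Asymptotic Behavior

**Corollary 3 (Convergence or short cycles).** Let Assumptions 1 and 2 hold, let the MPC be input-constrained with the LMS estimator, and set $M=L(n_x+2n_\theta)$. For generic $a$, the following holds if the MPC is unsaturated. Whenever $\sum_k\|w_k\|^2<\infty$ and $\sum_k\|\Delta\theta_k\|<\infty$,

$$\|e_k\|\cdot\min_{k\le i<j<k+M}\|z_i-z_j\|\to0 . \tag{11}$$

Suppose also that the optimal first input is always unique, and let $\theta_\infty=\lim_k\theta_k$. Then every limit point $(x,\hat\theta)$ of $(x_k,\hat\theta_k)$ satisfies at least one of the following:

- $\hat\theta=\theta_\infty$;
- $x$ lies on a cycle of period less than $M$ of the undisturbed plant $\theta_\infty$ under the MPC law for $\hat\theta$.

*Proof.* See the Appendix.

Under these conditions, a limit point on a nonperiodic orbit, whether quasi-periodic or chaotic, always carries the true model. Random disturbances remove the second alternative, even if they act along a single direction and have no density.

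**Corollary 4 (Degenerate random disturbances).** Let Assumptions 1 and 2 hold, let the MPC be input-constrained with the LMS estimator, and set $M=L(n_x+3n_\theta)$. Let $\theta$ be constant and let $E$ have full column rank on $\mathbb Z$. Suppose the $d_k$ are i.i.d. with mean zero and at least $M$ points in their support. For generic $a$, if the MPC is unsaturated, there are $c,C>0$ independent of $\mu$ such that

$$\mathbb E\|e_k\|^2\le C\big(\exp(-c\mu k)+\mu\big).$$

*Proof.* See the Appendix.

### E. Discussion

*Performance bounds.* The bound in [1] uses a benchmark computed from the estimated model, and the initial parameter error enters it multiplied by $\sqrt T$. The benchmark in (10) uses the true parameters. The initial error contributes only a constant outside the windows that are close to saturation or recurrence.

In the reactor example of [1], the regressor has full column rank at every admissible state, so a single sample is informative. Our results matter when it is not, for instance whenever $n_\theta>n_x$.

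*Sufficient richness.* In linear adaptive control, parameter convergence is decided by comparing the number of spectral lines of an external reference with the number of parameters [11]. Corollary 3 gives a nonlinear counterpart without a reference. It counts distinct operating points instead of spectral lines.

*Limitations.* The window lengths are explicit, but $\alpha$, $c$ and $C$ are not, and learning can be slow near an exceptional cost. The required polynomial degree is large, and we make no claim for low-degree families such as quadratic costs. The terminal cost and the constraints must not depend on $a$. Finally, the LMS estimator can still stop at a wrong value on a steady state or a short cycle, as the next section shows.

## V. Examples

The examples are input-constrained and disturbance-free, with $\Psi=0$, unit weights, and no setpoint. The state is $(y,\phi)$. Here $y$ lies in a sufficiently large interval, and $\phi$ lies on the unit circle and follows a known rotation $\phi^+=R\phi$.

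### A. Exceptional Costs Exist

Let $R$ rotate by an irrational multiple of $2\pi$, and take

$$y^+=[\theta]_1u+[\theta]_2[\phi]_1,\qquad \ell_0=\tfrac12u^2-[R^{-1}\phi]_1\,y,$$

with $\mathbb U=[-3,3]$, $\Theta=[1,2]\times[-4,4]$ and $N=1$. Assumption 2 holds with $L=2$, because $[\phi]_1$ cannot vanish at two consecutive steps.

For $a=0$, the MPC applies $u=[\hat\theta]_1[\phi]_1$. If $\theta=(2,0)$ and $\hat\theta_0=(1,1)$, both the model and the plant give $y^+=2[\phi]_1$. The closed loop is quasi-periodic and unsaturated, yet the estimate never changes. Its average cost is $-3/4$, whereas the true model achieves $-1$.

For small $a$, the MPC remains unsaturated. The rotation excludes repeated pairs, so $\mathcal D$ is empty. By Theorem 3, almost every small $a$ makes the estimate converge exponentially from every initial condition.

### B. Recurrence Cannot Be Ignored

Let $n_\theta\ge2$, let $R$ rotate by $2\pi/(n_\theta-1)$, and take

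$$y^+=\sum_{i=1}^{n_\theta}[\theta]_i\,u^{i-1},\qquad \ell_0=u^2,\qquad \mathbb U=[-1,1],\qquad N=0 .$$

Here $L=1$. For every small $a$, the optimal input is unique, interior, and continuous in the state. Fix $\hat\theta\in\operatorname{int}\Theta$ and $\phi$. Over $n_\theta-1$ steps, the nominal closed loop maps the interval of $y$ continuously into itself. A fixed point of this map yields a cycle of period $n_\theta-1$.

The inputs on this cycle are roots of a nonzero polynomial of degree at most $n_\theta-1$. If $v$ is its coefficient vector, the plant $\hat\theta+tv$ produces exactly the same data. Wrong estimates therefore persist on cycles of period $n_\theta-1$ for an open set of costs. Corollary 3 excludes periods of $2n_\theta+3$ or more, so its dependence on $n_\theta$ is correct up to a factor of two when $L=1$.

### C. Saturation Cannot Be Ignored

Let $R$ be an irrational rotation, and take $y^+=\theta u$, $\ell_0=u-y$, $\mathbb U=[0,1]$, $\Theta=[1/2,2]$ and $N=1$. For $\hat\theta_0=1/2$ and every small $a$, the MPC applies $u=0$ forever. No pair repeats, but nothing is learned. If $\theta=2$, the input $u=1$ would give average cost $-1$ instead of $0$.

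## VI. Conclusion

For subanalytic systems that are identifiable in open loop, an economic MPC with a generic cost identifies the plant through its own motion, unless saturation or recurrence prevents it. With a compact solution set, this yields bounds on the LMS parameter error and, given a nominal certificate, on performance relative to the true parameters. Explicit constants and lower-degree families of costs remain open.

## Appendix: Proofs of the Main Results

### 1) Proof of Theorem 1

We first select a violating run that depends smoothly on the cost. We then show that the motion of this run accounts for all but $s$ of its optimality conditions. Finally, we derive a contradiction for each part of the theorem.

*Reduction.* The set of $a$ that admit a violating run is definable. Suppose that it has interior. There are finitely many choices of the fresh set $F$, its blocks, and the alternative (F1) or (F2). By (D1)–(D3), there is an open ball in $\mathcal P$ on which these choices are fixed and a violating run

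$$a\mapsto\big(\eta(a),p_0(a),\dots,p_{M-1}(a)\big)$$

is definable and $C^1$. After shrinking the ball, we may also assume the following.

- The values $J_0(p_k(a),\xi_k(a))$ are $C^1$ in $a$.
- Any two pairs occurring in the plans coincide everywhere or nowhere on the ball.
- The maps $(\eta,p_0,\dots,p_{k-1})$, $(\eta,x_k)$ and $(\eta,z_k)$ have constant rank.

Fix $a$ in this ball, write $\mathrm D$ for derivatives at $a$, and set

$$W_k=\ker \mathrm D(\eta,p_0,\dots,p_{k-1})\subset\mathcal P,\qquad k=0,\dots,M .$$

By the constant rank theorem, $W_k$ is the tangent space of the corresponding level set. Since $\dim\mathbb H\le s$, we have $\operatorname{codim}W_0\le s$.

Let $y_1,\dots,y_Q$ be the distinct pairs in all plans, so $Q\le M(N+1)$. The polynomial

$$\zeta^\top(z-y_i)\prod_{j\ne i}\frac{\|z-y_j\|^2}{\|y_i-y_j\|^2} \tag{12}$$

belongs to $\mathcal P$. Its gradient is $\zeta$ at $y_i$ and zero at every other $y_j$. Thus gradients at these points can be prescribed independently.

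*Counting optimality conditions.* To a variation $\delta p$ of $p_k$, associate the linear functional

$$\Lambda(g)=\sum_{j=0}^N\omega_j\nabla g(z^j)^\top\delta z^j,\qquad g\in\mathcal P .$$

Let $a'$ lie in the level set of $(\eta,p_0,\dots,p_{M-1})$ through $a$. Then $\xi_k$ is unchanged and $p_k$ is a local minimizer of $J_{a'}$. Using (5) for both signs of $t$ gives $\kappa+\Lambda(a')=0$. Hence $\Lambda$ is constant on this level set. Therefore, the functional of every variation lies in the annihilator $W_M^\perp$.

Now let $g\in W_k$, and take a curve in the level set of $(\eta,p_0,\dots,p_{k-1})$ with velocity $g$. Along this curve $\xi_k$ is constant, $p_k$ is feasible, and $J_0$ is $C^1$. Thus $\mathrm Dp_k\,g$ is a variation. Let $\mathcal R_k$ be the space of functionals obtained in this way.

Let $I_k$ index the points $y_i$ that appear for the first time in plan $k$. Points from earlier plans do not move along $W_k$. The functional of $\mathrm Dp_k\,g$ is therefore

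$$g'\mapsto\sum_{i\in I_k}\Omega_i\,\nabla g'(y_i)^\top \mathrm Dy_i\,g, \tag{13}$$

where $\Omega_i>0$ is the total weight of $y_i$ in plan $k$. By (12), this functional is zero exactly when $g\in W_{k+1}$. The sets $I_k$ are disjoint, so the sum $\mathcal R=\mathcal R_0+\dots+\mathcal R_{M-1}$ is direct, and

$$\dim\mathcal R=\sum_{k<M}(\dim W_k-\dim W_{k+1})=\dim W_0-\dim W_M .$$

Since $\dim W_M^\perp=\dim\mathcal P-\dim W_M$, we obtain

$$\mathcal R\subset W_M^\perp,\qquad \dim\big(W_M^\perp/\mathcal R\big)\le s . \tag{14}$$

*Variations at fresh steps.* Let $k\in F$ and $b\in\mathbb R^{n_u}$, and choose any matrices $K_l$, $l\in F$. Then $p_k$ has a variation with

$$\delta z^0=(0,b),\qquad \delta u^j=K_l\,\delta x^j\quad\text{whenever }j\ge1,\ z^j=z_l,\ l\in F,\ l\le k . \tag{15}$$

Under (F2), the second condition is vacuous. Under (F1), propagate the linearized prediction forward, choose $\delta u^j$ according to (15) at the stages concerned, and set all other $\delta u^j$ to zero. An artificial setpoint is left unchanged. Only interior inputs move, so this defines a variation.

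*Part (i).* Here $F$ contains all $M$ steps. Let $\mathcal T$ be the span of the polynomials (12) based at the applied pairs, with $\zeta\in\{0\}\times\mathbb R^{n_u}$. It has dimension $Mn_u$.

Take the variations (15) with $K_l=0$. On $\mathcal T$, their functionals form a block triangular matrix with diagonal blocks $\omega_0I$. Thus the restriction of $W_M^\perp$ to $\mathcal T$ has dimension $Mn_u$. By (14), the restriction of $\mathcal R$ has dimension at least $Mn_u-s$.

Let $U_k$ collect the inputs of those applied pairs that first appear in plan $k$. By (13), the restriction of $\mathcal R_k$ to $\mathcal T$ has dimension $\operatorname{rank}(\mathrm DU_k|_{W_k})$. The maps $\mathrm DU_0,\dots,\mathrm DU_{k-1}$ vanish on $W_k$. Consequently,

$$\operatorname{rank}\big(\mathrm D(u_0,\dots,u_{M-1})|_{W_0}\big)\ge\sum_{k<M}\operatorname{rank}(\mathrm DU_k|_{W_k})\ge Mn_u-s .$$

On the level set of $\eta$, the input sequences thus fill a subset of $\mathcal S_\eta$ of dimension at least $Mn_u-s$. This is a contradiction.

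*Part (ii).* Let $T_k=\mathrm Dz_k(W_0)$, and call step $k$ *thin* if $T_k$ does not contain $\{0\}\times\mathbb R^{n_u}$. We first show that each block contains a thin step.

Let $A$ be the level set of $\eta$ through $a$ in the ball. A step is not thin exactly when

$$\operatorname{rank}\mathrm D(\eta,z_k)=\operatorname{rank}\mathrm D(\eta,x_k)+n_u .$$

These ranks are constant, so in that case $u_k$ is a submersion on every level set of $(\eta,x_k)$. Hence, for each $x\in x_k(A)$, the set $\{u:(x,u)\in z_k(A)\}$ has interior.

Every pair in $z_k(A)$ lies in $\mathbb Z$ and satisfies $G(z)v(\eta)=0$. The plant of scenario $\eta$ maps it into $x_{k+1}(A)$. If a block had no thin step, we could start from its first state and choose each of its $L$ inputs from a set with interior, while keeping $G(z)v(\eta)=0$. By (D3), these input sequences would have dimension $Ln_u$, contrary to Assumption 2.

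There are therefore at least $s+1$ thin steps in $F$. For each such step $l$, choose $\zeta_l=(\zeta_l^x,\zeta_l^u)$ orthogonal to $T_l$ and $b_l$ with $b_l^\top\zeta_l^u=1$. Let $g_l$ be the polynomial (12) with gradient $\zeta_l$ at $z_l$. By (13), every functional in $\mathcal R$ vanishes on every $g_l$.

For each thin $k\in F$, take the variation (15) with $b=b_k$, with $K_l=-b_l(\zeta_l^x)^\top$ for thin $l$, and with $K_l=0$ otherwise. Let $\Lambda_k$ be its functional. For thin $l$, we have $\zeta_l^\top(\delta x,K_l\delta x)=0$ for all $\delta x$. Therefore,

$$\Lambda_k(g_k)=\omega_0,\qquad \Lambda_k(g_l)=0\quad\text{for thin }l\in F,\ l<k .$$

These functionals are linearly independent modulo $\mathcal R$, and there are at least $s+1$ of them. This contradicts (14). ∎

### 2) Proof of Theorem 2

First consider the disturbance-free scenario. For $1\le k<M$, let $\mathcal S^k$ be the set of input sequences of length $k$ that lead to $x_k\in\{x_0,\dots,x_{k-1}\}$. With the earlier inputs fixed, the possible last inputs lie in finitely many level sets of $f(x_{k-1},\cdot,\theta)$. Each has empty interior, so $\dim\mathcal S^k<kn_u$.

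Suppose the state repeats for the first time at step $k$. The preceding steps are then fresh by (F1). Theorem 1(i), with $s=0$ and run length $k$, excludes this for generic $a$. Thus all $M$ steps are fresh, and Corollary 1 gives $\sum_{j<M}G_j^\top G_j\succ0$ for every disturbance-free run of optimal plans.

It follows that there is $\varepsilon>0$ such that

$$\sum_{j<M}\|w_j\|^2\le\varepsilon\quad\Longrightarrow\quad\sum_{j<M}G_j^\top G_j\succeq\varepsilon I .$$

Otherwise, compactness of the solution set and continuity of (2) would produce a disturbance-free limit run for which the sum is singular.

Let $k\ge M$. Comparing the least-squares estimate with $\theta$ gives

$$\sum_{j<k}\|G_je_k\|^2\le4\sum_{j<k}\|w_j\|^2 .$$

If $\sum_{j<M}\|w_j\|^2\le\varepsilon$, this proves the claim with $C=2/\sqrt\varepsilon$. Otherwise, $\|e_k\|\le c_\theta$ proves it with $C=c_\theta/\sqrt\varepsilon$. ∎

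### 3) Proof of Theorem 3

*An inequality on each window.* Apply Theorem 1(ii) to the scenarios $\eta=(\xi_0,v)$ with $\|v\|=1$, zero disturbances, and $\theta_j=\hat\theta_j=\hat\theta_0$. This family has dimension at most $q-1$. For generic $a$, every nominal run that satisfies $G_jv=0$ for all $j<M$ and some unit vector $v$ therefore belongs to $\mathcal D$.

Let $\mathcal K$ consist of all unit vectors $v$ and all sequences $(\xi_j,p_j)_{j<M}$ with optimal plans and $\sigma_{j+1}=S(\xi_j,p_j,\hat\theta_{j+1})$. The states and estimates are otherwise arbitrary. The set $\mathcal K$ is definable, and it is compact by Assumption 3. Define on it

$$\varphi=\sum_{j<M}\|G(z_j)v\|+\sum_{j<M-1}\Big(\|x_{j+1}-f(z_j,\hat\theta_j)\|+\|\hat\theta_{j+1}-\hat\theta_j\|\Big).$$

If $\varphi=0$, the sequence belongs to $\mathcal D$, so its truncated distance $\rho$ from $\mathcal D$ is zero. By (D4), $\rho^{\alpha/2}\le C\varphi$ on $\mathcal K$ for some $\alpha>0$.

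For the actual window starting at time $k$, set

$$X_k=\sum_{j=k}^{k+M-1}\|\tilde x_j\|,\qquad r_k=\sum_{j=k}^{k+M-1}\big(\|w_j\|+\|\Delta\theta_j\|\big).$$

By (3), $\|e_j-e_k\|\le C(X_k+r_k)$ within the window. Hence $\sum_j\|G_je_k\|\le C(X_k+r_k)$. The second sum in $\varphi$ obeys the same bound. If $e_k\neq0$, take $v=e_k/\|e_k\|$ and use $\|e_k\|\le c_\theta$. This gives, for some $C_1\ge1$,

$$\rho_k^{\alpha/2}\|e_k\|\le C_1(X_k+r_k), \tag{16}$$

which also holds if $e_k=0$.

*Proof of (7).* Square (16), sum over $k<T$, and apply (3) together with $\|\Delta\theta_j\|^2\le c_\theta\|\Delta\theta_j\|$.

*Proof of (8).* The projection in (2) is nonexpansive, so

$$\|e_{j+1}\|\le\|(I-\mu G_j^\top G_j)e_j\|+\sqrt\mu\,\|w_j\|+\|\Delta\theta_j\| .$$

The square of the first term on the right is at most $\|e_j\|^2-\mu\|\tilde x_j\|^2$. Therefore,

$$\|e_{j+1}\|\le\|e_j\|-\frac{\mu\|\tilde x_j\|^2}{2\|e_j\|}+\sqrt\mu\,\|w_j\|+\|\Delta\theta_j\|, \tag{17}$$

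where the fraction is zero if $e_j=0$.

If $r_k\ge\rho_k^{\alpha/2}\|e_k\|/(2C_1)$, then $\rho_k^\alpha\|e_k\|\le2C_1r_k$. Summing (17) over the window gives (8).

Otherwise, (16) gives $X_k\ge\rho_k^{\alpha/2}\|e_k\|/(2C_1)$, and (17) gives $\|e_j\|\le C\|e_k\|$ throughout the window. The negative terms in (17) then add up to at least

$$\frac{\mu X_k^2}{2MC\|e_k\|}\ge c\rho_k^\alpha\|e_k\|$$

in absolute value. This again gives (8). ∎

### 4) Proof of Corollary 2

Sum (8) over $k<T$ and telescope. Errors, disturbances and parameter increments are bounded, so

$$\sum_{k<T}\rho_k^\alpha\|e_k\|\le C\Big(1+\sum_{k<T}\big(\|w_k\|+\|\Delta\theta_k\|\big)\Big).$$

By (9), (3) and Lipschitz continuity,

$$\ell_0(z_k)-\lambda(\theta_k)\le V(x_k,\hat\theta_k)-V(x_{k+1},\hat\theta_{k+1})+C\big(\|e_k\|+\|w_k\|\big).$$

Sum this inequality over $k<T$. Bound $\|e_k\|$ by $\delta^{-\alpha}\rho_k^\alpha\|e_k\|$ when $\rho_k\ge\delta$, and by $c_\theta$ otherwise. This yields (10). ∎

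### 5) Proof of Corollary 3

By (7), $\rho_k^\alpha\|e_k\|^2\to0$. The optimal first inputs form a compact subset of $\operatorname{int}\mathbb U$, so the last term in (6) is bounded away from zero. Since $\mathbb Z$ and $\Theta$ are bounded, (11) follows.

By (3), $\hat\theta_{k+1}-\hat\theta_k\to0$. Let $(x_{k_i},\hat\theta_{k_i})\to(x,\hat\theta)$ with $\hat\theta\ne\theta_\infty$. Along a subsequence, the segments from time $k_i-M$ to time $k_i$ converge. Because the solution set is compact, the limit is a trajectory of the undisturbed plant $\theta_\infty$ under the MPC law for $\hat\theta$, and it ends at $x$.

The errors $e_{k_i-M}$ have a nonzero limit. By (11), two of the first $M$ pairs of the limit trajectory coincide. Since the MPC law is single-valued, the trajectory is periodic from the first of them onward, with period less than $M$. Its endpoint $x$ lies on this cycle. ∎

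### 6) Proof of Corollary 4

*Excitation with positive probability.* Choose distinct points $d^1,\dots,d^M$ in the support of the disturbance. By compactness, there is $\delta>0$ with $\|E(z)(d^i-d^j)\|\ge4\delta$ for all $z\in\mathbb Z$ and $i\ne j$.

Consider scenarios consisting of an initial state, a constant estimate, a true parameter, a unit vector $v$, and a sequence of these finitely many disturbances. This family has dimension at most $n_x+3n_\theta-1$. By Theorem 1(ii), for generic $a$ every corresponding run of optimal plans with distinct states satisfies $\sum_jG_j^\top G_j\succ0$.

By compactness, there is $\varepsilon\in(0,\delta]$ such that $\sum_jG_j^\top G_j\succeq\varepsilon I$ on every window of $M$ steps with the following properties:

- its states are pairwise at least $\delta$ apart;
- at each transition, $w_j$ is within $\varepsilon$ of some $E(z_j)d^i$;
- consecutive estimates differ by at most $\varepsilon$.

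The last property holds for all sufficiently small $\mu$.

At each transition within a window, at most $M-1$ states have been visited. Each is at distance less than $2\delta$ from at most one of the $M$ candidates $f(z_j,\theta)+E(z_j)d^i$. Some candidate is therefore at least $2\delta$ from all of them. The actual successor lies within $\varepsilon$ of this candidate with conditional probability at least a constant $\pi_0>0$. Conditionally on the past at time $k$, we obtain

$$\mathbb E_k\sum_{j=k}^{k+M-1}G_j^\top G_j\succeq\pi_0^M\varepsilon I .$$

*Mean-square error.* The disturbance has mean zero and the projection is nonexpansive, so

$$\mathbb E\|e_{j+1}\|^2\le\mathbb E\|e_j\|^2-\mu\,\mathbb E\|G_je_j\|^2+C\mu^2 .$$

Within a window, $\|e_j-e_k\|\le C\mu$, and hence $\|G_je_j\|^2\ge\frac12\|G_je_k\|^2-C\mu^2$. Summing over the window gives

$$\mathbb E\|e_{k+M}\|^2\le(1-c\mu)\,\mathbb E\|e_k\|^2+C\mu^2 .$$

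Iteration proves the claim for small $\mu$. For the remaining gains, it follows from $\|e_k\|\le c_\theta$ after increasing $C$. ∎
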